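# ASYMPTOTICALLY OPTIMAL TRACKING BY STOCHASTIC APPROXIMATIONS WITH CONSTANT COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider prediction for the linear system

$$(*)\qquad y_n=\theta_n'\psi_n+\mu_n,$$

where $\psi_n$ holds past outputs and inputs and $\theta_n$ drifts slowly along an unknown path. The frozen systems are stable, the input is bounded, mixing and exciting, and the noise is i.i.d. with an exponential moment. One recursive predictor is built from constant gain stochastic approximations and a least squares stage. It uses the horizon $N$ and a start-up period of length $o(N)$, but no information on the path or the noise law. If the path is equicontinuous in mean square at a scale $a\to0$, with $aN/\log^5N\to\infty$, the excess prediction error is at most $(\mathcal E+o(1))a$. Here $\mathcal E$ is the error of the optimal nonlinear filter for the limiting empirical law of the path's own increments. Two converses hold when the noise has finite Fisher information. On the average over small translations of the path, no time-invariant predictor with memory $O(1/a)$ does better, even if it is designed for that path and noise. Also, among all predictors, ours is asymptotically minimax, with the exact constant, simultaneously over all Hölder classes of exponent at most one. The constant is given by the capacity of a Gaussian channel.

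## 1. Introduction

Kushner and Huang [1] studied the constant gain algorithm

$$X_{n+1}=X_n+a\psi_n(y_n-X_n'\psi_n)\tag{1.1}$$

as a means of following the parameter of the system

$$y_n=\theta_n'\psi_n+\mu_n,\qquad \psi_n=(-y_{n-1},\dots,-y_{n-k},u_n,\dots,u_{n-\ell})'\in\mathbb R^d .\tag{1.2}$$

They treated one deterministic parameter path at a time, and obtained a diffusion limit for the centered and normalized error. This describes what a particular algorithm does. It leaves two design questions. How small can the error be made on a given path? Can one algorithm achieve this without being told how the parameter moves?

Later work has taken two main directions. In [2], [3], [4] a probabilistic model for the parameter is assumed, and algorithms of a given form are evaluated or optimized. In [5] the gain is adjusted on line. The second direction is nonparametric. For time-varying autoregressions, Moulines, Priouret and Roueff [6] showed that a normalized and suitably tuned form of (1.1) has the minimax rate over Hölder classes of exponent at most one. Giraud, Roueff and Sanchez-Perez [7] attained the minimax prediction rate without knowing the smoothness. These two papers are the closest to ours. They also allow smoother paths and weaker moment conditions, but they determine the best possible error only in the worst case and up to a constant factor.

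Here we answer both questions to first order, under (A1)–(A4) below and, for the lower bounds, finite Fisher information. Suppose that the parameter moves by $O(\sqrt a)$ in $1/a$ steps. Seen from a uniformly chosen time and rescaled, a deterministic path becomes a random process. We call its limit law $P$ the *local law* of the path. It need not be Gaussian or Markov. Let $\mathcal E(P)$ be the least error in filtering this process from white noise when its level is unknown. We construct one predictor, which knows neither $a$, $P$ nor the noise law, with the following properties.

1. Its excess error is at most $(\mathcal E(P)+o(1))a$ (Theorem 1).
2. On the average over an arbitrarily small cube of translations of the path, it is asymptotically as good as every time-invariant function of the last $O(1/a)$ observations (Theorem 2).
3. Over each Hölder class of exponent $\beta\le1$, its worst case error is $1+o(1)$ times the least possible for any predictor (Theorem 3).

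The reason is that exponential averages of functions of the residuals of (1.1) contain, in the limit, all the information needed for optimal tracking. This is read off from a diffusion limit of the type obtained in [1].

Several ideas are borrowed. Exact minimax constants for off-line estimation go back to Pinsker [8]. Using the empirical law of the unknown as a prior is Robbins' compound decision idea; see [9] for exact off-line adaptation and [10] for the filtering of individual finite-alphabet sequences. The connection between minimax filtering and capacity appears in [11]. Adaptation to the noise law for constant parameters is treated in [12]. Linear filters followed by a polynomial are the approximation scheme of [13], and the least squares stage is that of [14], [15].

Section 2 gives the assumptions and the algorithm, and Section 3 the stability estimates. The limit theorem and the upper bound are in Section 4. The converses are proved in Sections 5 and 6, and Section 7 contains examples.

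## 2. Assumptions and the Algorithm

$K$ and $c$ denote positive constants, independent of $N$, of time and of the gain, which may vary from line to line. $E_n$ is expectation given $\{u_j,\mu_{j-1}:j\le n\}$, $\|\cdot\|_p$ is the $L^p$ norm, $|x|_R^2=x'Rx$, and $\dot g$ is the derivative of $g$. The stationary regressor for a constant parameter $\theta$ is $\psi_n(\theta)$. Either the output terms or the input terms of $\psi_n$ may be absent.

**A1.** *$S\subset\mathbb R^d$ is compact, and (1.2) is asymptotically stable for each constant parameter in $S$.*

**A2.** *The $\mu_n$ are i.i.d., with mean zero, variance $\sigma^2>0$ and $E\exp(c|\mu_n|)<\infty$ for some $c>0$. The input is independent of the noise, bounded, stationary, of mean zero, and $\phi$-mixing with $\sum\phi_i<\infty$.*

**A3.** *For some $q>0$, $R(\theta)=E\psi_n(\theta)\psi_n(\theta)'\ge qI$ on $S$.*

A *path* is a deterministic $S$-valued sequence $\{\theta_n,-\infty<n\le N\}$, which may depend on $N$. The system runs from time $-\infty$. A *predictor* $\tilde y_n$ is a function of $\{u_j,y_{j-1}:j\le n\}$. Its excess error is

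$$r_N(\tilde y,\theta)=\frac1N\sum_{n=1}^NE(\tilde y_n-\theta_n'\psi_n)^2=\frac1N\sum_{n=1}^NE(\tilde y_n-y_n)^2-\sigma^2.\tag{2.1}$$

Our recursions start at time $-N_0$, where $N_0=\lceil N/\log N\rceil$.

**A4.** *$\sup_n|\theta_n-\theta_{n-1}|\to0$ as $N\to\infty$. There are $a=a_N\to0$, with $aN/\log^5N\to\infty$, and a nondecreasing $\kappa$, with $\kappa(0+)=0$ and $\kappa(s)\le K(1+s^2)$, such that*

$$\frac1N\sum_{n=-N_0}^N|\theta_n-\theta_{n-h}|^2\le a\,\kappa(ah),\qquad h\ge1.\tag{2.2}$$

**Remarks on the assumptions.** (A1)–(A3) are of the kind used in [1, Section 7], but Gaussian noise is allowed. In (A4), $a$ should be thought of as a gain at which the lag error of (1.1) is no larger in order than its noise error. The algorithm is not given $a$.

Let $J\in(0,\infty]$ be the Fisher information of the noise, that is, the supremum of $(E\dot g(\mu))^2/Eg(\mu)^2$ over compactly supported $C^1$ functions with $Eg(\mu)^2>0$. By [16, Section 4.4], $J<\infty$ if and only if $\mu$ has an absolutely continuous density $f$ with $\int\dot f^2/f<\infty$, and then $J$ equals this integral.

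### 2.1. The algorithm

Let $\mathcal G$ consist of $\iota(x)=x$ and the functions $\cos tx$, $\sin tx$, $t$ rational. For each gain $b=2^{-i}\in[1/N,1]$, starting from zero at time $-N_0$, set

$$e_n=y_n-X_n'\psi_n,\qquad X_{n+1}=X_n+\frac{b\,\psi_ne_n}{1+b|\psi_n|^2},\tag{2.3}$$

$$V_{n+1}^{j,g}=\exp(-jb)\,V_n^{j,g}+\sqrt b\,\psi_ng(e_n),\qquad j=1,2,\dots,\quad g\in\mathcal G.\tag{2.4}$$

Apply $\tanh$ to each component of $X_n$ and of the $V_n^{j,g}$. List all monomials in these countably many variables as $p_1=1,p_2,\dots$, so that $p_i$ has degree at most $i$ and involves only the first $i$ variables. Let $z_n$ be the vector which contains, for every $b$, the number $X_n'\psi_n$ and the vectors $p_i\psi_n$, $i\le\log N$. The predictor is

$$\hat y_n=z_n'\Big(I+\sum_{j=1}^nz_jz_j'\Big)^{-1}\sum_{j=1}^{n-1}z_jy_j .\tag{2.5}$$

Only those recursions (2.4) which enter $z_n$ are run. Since $z_n$ has dimension $O(\log^2N)$, a step takes $O(\log^4N)$ operations.

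### 2.2. The local law and its filtering error

Let $\tau$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Define

$$\eta^N(s)=a^{-1/2}(\theta_{\tau+\lfloor s/a\rfloor}-\theta_\tau),\qquad s\le0,$$

as an element of $L^2((-\infty,0),(1+|s|)^{-4}ds)$. By (2.2), $E|\eta^N(s)|^2\le\kappa(|s|+a)$. Also $E|\eta^N(s)-\eta^N(r)|^2\le\kappa(|s-r|+a)$ on any bounded interval, for large $N$. Thus $\eta^N$ is approximated in mean square, uniformly for large $N$, by its projections on finite dimensional spaces of step functions. Hence $(\theta_\tau,\eta^N)$ is tight. We say that the paths have *local law* $P$ if this pair converges in law to $P$. This always holds along subsequences, and $N$ may be restricted to a subsequence throughout.

Let $(\theta,\eta)$ have law $P$, let $W(s)$, $s\le0$, be an independent standard Wiener process, and put

$$Z(s)=\int_0^s\eta(r)\,dr+(JR(\theta))^{-1/2}W(s),\qquad Z^x(s)=Z(s)+sx .\tag{2.6}$$

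The noise term is absent if $J=\infty$. One observes $(\theta,Z^x)$ and wants the current level $x\in\mathbb R^d$. Call an estimator $\delta$ *equivariant* if $\delta(\theta,Z^x)=\delta(\theta,Z)+x$, and define

$$\mathcal E(P)=\inf_{\delta\ \rm equivariant}E|\delta(\theta,Z)|^2_{R(\theta)}.\tag{2.7}$$

Put $\bar Z=-Z(-1)$, and let $\mathcal Z$ be generated by $\theta$ and $Z(s)-s\bar Z$, $s\le0$. An estimator is equivariant precisely when it is $\bar Z$ minus a function of these variables. Therefore

$$\mathcal E(P)=E|\bar Z-E[\bar Z\mid\mathcal Z]|_{R(\theta)}^2<\infty .$$

## 3. Stability Estimates

**Lemma 1.** *Assume (A1)–(A2). There are $\omega_0>0$, $\rho<1$ and $\varepsilon_\nu\to0$ such that, for every path with steps at most $\omega\le\omega_0$, and all $m\le n$, $p\ge1$, $\vartheta\in S$,*

$$E\exp(c|\psi_n|)\le K,\qquad E_m|\psi_n|^p\le K_p(1+\rho^{n-m}|\psi_m|^p),\tag{3.1}$$

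$$\|\psi_n-\psi_n(\vartheta)\|_p\le K_p\sum_{j<n}\rho^{n-j}|\theta_j-\vartheta|,\tag{3.2}$$

$$|E_m\psi_n\psi_n'-R(\theta_n)|\le(\varepsilon_{n-m}+K\omega)(1+|\psi_m|^2).\tag{3.3}$$

**Proof.** Let $A(\theta)$ be the companion matrix of (1.2). By (A1), some fixed power of $A(\theta)$ has norm at most $1/4$ on $S$. For small $\omega$, the corresponding products along the path have norm at most $1/2$. Hence $|A(\theta_n)\cdots A(\theta_{j+1})|\le K\rho^{n-j}$, and variation of constants gives (3.1). The difference $y_n-y_n(\vartheta)$ obeys the frozen equation with forcing term $(\theta_n-\vartheta)'\psi_n$. This gives (3.2).

Let $\psi^*$ be the part of the linear expansion of $\psi_n$ which involves $u_j,\mu_j$, $j>(n+m)/2$. Then $E_m|\psi_n-\psi^*|^2\le K\rho^{n-m}(1+|\psi_m|^2)$. By (A2),

$$|E_m\psi^*\psi^{*\prime}-E\psi^*\psi^{*\prime}|\le K\phi_{\lfloor(n-m)/2\rfloor}.$$

Finally, $|E\psi_n\psi_n'-R(\theta_n)|\le K\omega$ by (3.2). These three estimates give (3.3). Q.E.D.

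**Lemma 2.** *Assume (A1)–(A4). There is $b_0>0$ such that, for large $N$, $a\le b\le b_0$ and $-N_0/2\le n\le N$,*

$$\|X_n-\theta_n\|_8\le K(\sqrt b+\Delta_n),\qquad \Delta_n^2=\sum_{h\ge1}b\,e^{-cbh}|\theta_n-\theta_{n-h}|^2 .\tag{3.4}$$

**Proof.** Put

$$\tilde\psi_n=\frac{\psi_n}{1+b|\psi_n|^2},\qquad G_n=\tilde\psi_n\psi_n',\qquad \Phi(n,j)=(I-bG_{n-1})\cdots(I-bG_j).$$

Then $|\Phi|\le1$. As in [1], we use a perturbed Liapunov function.

By (3.1), there is $K_0$ with $E_m|\psi_{m+\nu}|^2\le K_0+|\psi_m|^2/2$ for all large $\nu$. By (3.3), we can fix such a $\nu$ so that, for large $N$,

$$E_m\psi_{m+\nu-1}\psi_{m+\nu-1}'\ge qI/2\quad\text{on } H_m=\{|\psi_m|^2\le8K_0\}.$$

Expanding the product in $b$ and using (3.1), we obtain, for small $b$,

$$E_m\Phi(m+\nu,m)'\Phi(m+\nu,m)\le(1-qb/2)I\quad\text{on }H_m.$$

For a fixed vector $v$, let $v_m=\Phi(m,j)v$ and $\Lambda_m=|v_m|^2(1+\gamma b|\psi_m|^2)$, where $\gamma=q/(4K_0)$. Treating $H_m$ and its complement separately,

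$$\begin{aligned}E_m\Lambda_{m+\nu}&\le|v_m|^2\big[1-\tfrac12qb\,1_{H_m}+\gamma b(K_0+\tfrac12|\psi_m|^2)\big]\\&\le|v_m|^2\big[1-\tfrac14qb+\tfrac34\gamma b|\psi_m|^2\big]\le(1-\tfrac14qb)\Lambda_m .\end{aligned}$$

Since $|\Phi|\le1$, it follows that $\|\Phi(n,j)\|_p\le K_p\exp(-c_pb(n-j))$ for every $p$. Now

$$X_n-\theta_n=-\Phi(n,-N_0)\theta_n+b\sum_{j=-N_0}^{n-1}\Phi(n,j+1)\big[G_j(\theta_j-\theta_n)+\tilde\psi_j\mu_j\big].$$

The first term is $o(\sqrt b)$ in $L^8$, since $aN_0/\log N\to\infty$. By Hölder's inequality, the terms with $\theta_j-\theta_n$ contribute at most $K\Delta_n$.

For the noise terms, define $M_{j+1}=(1-b)M_j+b\tilde\psi_j\mu_j$, $M_{-N_0}=0$. Burkholder's inequality gives $\|M_j\|_p\le K_p\sqrt b$. The noise terms sum to

$$M_n+b\sum_j\Phi(n,j+1)(I-G_j)M_j,$$

whose $L^8$ norm is at most $K\sqrt b$. Q.E.D.

If $b\ge a$ and $b/a\to\lambda$, then (2.2) and dominated convergence give

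$$\limsup_N\frac1{aN}\sum_{n=-N_0}^N\Delta_n^2\le\epsilon(\lambda),\qquad\text{where }\epsilon(\lambda)\le K\text{ and }\epsilon(\lambda)\to0\text{ as }\lambda\to\infty.\tag{3.5}$$

## 4. The Limit Theorem and the Upper Bound

Let the paths have local law $P$, and take gains $b\ge a$ from the list, with $b/a\to\lambda$. In this section $\eta^N$ is defined with $b$ in place of $a$. This replaces the limit $\eta(s)$ by $\lambda^{-1/2}\eta(s/\lambda)$. By Brownian scaling, it replaces $\mathcal E(P)$ by $\mathcal E(P)/\lambda$.

Let $\mathcal G_0$ be the set of real linear combinations $g$ of members of $\mathcal G$ with $Eg(\mu)=0$, and extend $V^{j,g}$ linearly in $g$. Each such $g$ has bounded first and second derivatives. With $n(s)=\tau+\lfloor s/b\rfloor$, define $U^N=b^{-1/2}(X_\tau-\theta_\tau)$ and

$$Y_g^N(s)=b^{-1/2}\int_0^s\psi_{n(r)}g(e_{n(r)})\,dr,\qquad B_g^N(s)=b^{-1/2}\int_0^s\psi_{n(r)}g(\mu_{n(r)})\,dr .$$

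**Lemma 3.** *Assume (A1)–(A4), and fix a countable set $\mathcal G_1\subset\mathcal G_0$ containing $\iota$. Along a subsequence, $\theta_\tau$, $\eta^N$, $U^N$, all the $V_\tau^{j,g}$, and the processes $Y_g^N,B_g^N$, $g\in\mathcal G_1$, converge jointly in law. Given $(\theta,\eta)$, the limits $B_g$ are jointly Wiener, and $B_g,B_h$ have cross covariance $R(\theta)Eg(\mu)h(\mu)$ per unit time. For $g\in\mathcal G_1$,*

$$Y_g(s)=E\dot g(\mu)\,R(\theta)\int_0^s[\eta(r)-U-Y_\iota(r)]\,dr+B_g(s),\tag{4.1}$$

$$V^{j,g}=-j\int_{-\infty}^0e^{js}Y_g(s)\,ds,\qquad E|Y_g(s)|\le K_g(1+|s|).\tag{4.2}$$

**Proof.** *Part 1.* If $E|h(\mu)|<\infty$ and $s<t\le0$, then

$$\int_s^th(\mu_{n(r)})\psi_{n(r)}\psi_{n(r)}'\,dr-(t-s)Eh(\mu)\,R(\theta_\tau)\to0\quad\text{in }L^1.\tag{4.3}$$

Indeed, (2.2) and (3.2) allow us to replace $\psi_n$ by $\psi_n(\theta_\tau)$. The ergodic theorem applies to each frozen process. It does so uniformly on $S$, because $S$ is compact and $\vartheta\mapsto\psi_n(\vartheta)$ is Lipschitz in $L^2$ by (3.2).

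Given $\tau$, the terms $\psi_ng(\mu_n)$, $g\in\mathcal G_0$, are martingale differences with bounded fourth moments. The martingale invariance principle, applied conditionally on $\tau$, and (4.3) give the assertion about the $B_g$.

*Part 2.* Put $D^N(s)=b^{-1/2}(\theta_{n(s)}-X_{n(s)})$, so that

$$e_{n(s)}=\mu_{n(s)}+\sqrt b\,\psi_{n(s)}'D^N(s).$$

By (3.4) and (3.5),

$$E(1+|\psi_{n(s)}|^4)|D^N(s)|^2\le K,\qquad -bN_0/2\le s\le0.\tag{4.4}$$

Thus $U^N$ is bounded in $L^2$. The derivative of $Y_g^N-B_g^N$ is at most $K_g|\psi_{n(s)}|^2|D^N(s)|$ in norm. Hence, for $g\in\mathcal G_0$, $Y_g^N$ is tight for uniform convergence on bounded intervals, and its limits satisfy the bound in (4.2).

Next consider the terms of $V_\tau^{j,g}$, $g\in\mathcal G_0$, which come from times before $\tau-T/b$. Their martingale part has $L^2$ norm $O(e^{-T})$. By (4.4), the rest has $L^1$ norm $O(e^{-T})+o(1)$. Here the terms older than $N_0/2$ steps are negligible: their weights are smaller than any power of $N$, while

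$$|X_{n+1}|\le|X_n|+|y_n|.\tag{4.5}$$

Summation by parts on $[-T,0]$, followed by $T\to\infty$, gives the tightness of $V_\tau^{j,g}$ and the formula in (4.2).

For the constant function $1$, $V_n^{j,1}$ is a linear form in $\{u_i,\mu_i\}$ whose coefficients are bounded in $\ell^2$. By (A2) it is bounded in $L^2$. So $V_\tau^{j,g}$ is tight for all $g\in\mathcal G$.

*Part 3.* Summing (2.3) gives

$$D^N(s)=\eta^N(s)-U^N-Y_\iota^N(s)+o_P(1),$$

uniformly on bounded intervals. Thus $D^N$ is tight in $L^2$ of such intervals. By Taylor's formula and (4.4),

$$Y_g^N(s)-B_g^N(s)=\int_0^s\dot g(\mu_{n(r)})\psi_{n(r)}\psi_{n(r)}'D^N(r)\,dr+O_P(\sqrt b).$$

The matrix multiplying $D^N$ has bounded second moment. By tightness, replacing $D^N$ by its averages over a fixed fine partition causes an error which is uniformly small in probability. Then (4.3) allows the matrix to be replaced by $E\dot g(\mu)R(\theta_\tau)$. This proves (4.1). Q.E.D.

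**Theorem 1.** *Assume (A1)–(A4). Then $r_N(\hat y,\theta)\le Ka$ for large $N$, where $K$ depends on the paths only through $\kappa$. If the paths have local law $P$, then*

$$\limsup_N a^{-1}r_N(\hat y,\theta)\le\mathcal E(P).$$

**Proof.** *Part 1.* By [14], [15], the predictor (2.5) satisfies, for all data sequences and all $w$,

$$\sum_{n=1}^N(y_n-\hat y_n)^2\le\sum_{n=1}^N(y_n-w'z_n)^2+|w|^2+\max_{1\le n\le N}y_n^2\,\log\det\Big(I+\sum_{n=1}^Nz_nz_n'\Big).$$

By (3.1) and (4.5), the last term has mean $O(\log^5N)$. So, for deterministic $w=w_N$ of bounded norm, (2.1) gives

$$r_N(\hat y,\theta)\le r_N(w'z,\theta)+o(a).\tag{4.6}$$

Take $w'z_n=X_n'\psi_n$ with $a\le b<2a$. Then (3.4) and (2.2) give the first assertion.

For the second, pass to a subsequence which attains the upper limit and along which $b/a$ converges. Multiplying $b$ by a power of two, we can make the limit $\lambda$ as large as we please. Fix $\lambda$ for now.

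*Part 2.* We show that the limit statistics contain an observation of the form (2.6).

The infimum of $Eg(\mu)^2$ over the convex set $\{g\in\mathcal G_0:E\dot g(\mu)=1\}$ is $1/J$. To see that it is at most $1/J$, periodize a compactly supported $C^1$ function with period a large multiple of $2\pi$, and take Fejér means. This approximates the function and its derivative, boundedly and pointwise, from the span of $\mathcal G$. Centering only lowers the second moment. Conversely, if $J<\infty$, integration by parts and Schwarz's inequality give $(E\dot g)^2\le JEg^2$.

Let $g_m$ be a minimizing sequence. By the parallelogram law, $g_m(\mu)$ is Cauchy in $L^2$. Apply Lemma 3 with $\mathcal G_1=\{\iota,g_1,g_2,\dots\}$. Then $B_{g_m}(s)$ converges in $L^2$ to $B(s)$, where, given $(\theta,\eta)$, $B$ is a Wiener process with covariance $R(\theta)/J$. So

$$Z(s)=\int_0^s\eta(r)\,dr+R(\theta)^{-1}B(s)$$

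is a version of (2.6).

Let $\mathcal V$ be the completed $\sigma$-field generated by $\theta$ and all the $V^{j,g}$. By (4.2) and the Weierstrass theorem, the numbers $V^{j,g}$, $j\ge1$, determine the integral of $Y_g$ against every continuous function of compact support. Hence $Y_g$ is $\mathcal V$-measurable for $g\in\mathcal G_1$. By (4.1),

$$R(\theta)^{-1}Y_{g_m}(s)+\int_0^sY_\iota(r)\,dr\ \longrightarrow\ Z(s)-sU=Z^{-U}(s).$$

Thus $Z^{-U}$ is $\mathcal V$-measurable. If $\delta$ is the best equivariant estimator, then

$$F^*=\delta(\theta,Z^{-U})=\delta(\theta,Z)-U$$

belongs to $L^2(\mathcal V)$, and $E|U+F^*|^2_{R(\theta)}=\mathcal E(P)/\lambda$.

By the Stone–Weierstrass theorem, polynomials in the hyperbolic tangents of the components of $\theta$ and $V^{j,g}$, $g\in\mathcal G$, are dense in $L^2(\mathcal V)$. Given $\alpha>0$, choose a vector $F$ of such polynomials with

$$E|U+F|^2_{R(\theta)}\le(\mathcal E(P)+\alpha)/\lambda .\tag{4.7}$$

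*Part 3.* Let $F_n$ be $F$ evaluated at $(X_n,V_n)$ in place of $(\theta,V)$. For large $N$, $\psi_n'(X_n+\sqrt bF_n)$ has the form $w'z_n$ with $|w|$ bounded. Its excess error is $bE(\psi_\tau'\xi^N)^2$, where $\xi^N=U^N+F_\tau$. Since $X_\tau-\theta_\tau\to0$ in probability, $(\theta_\tau,\xi^N)$ converges in law to $(\theta,U+F)$.

Let $H=\{\Delta_\tau^2\le b(1+\sup|F|^2)\}$. This event depends only on $\tau$. Off $H$, (3.4) gives

$$E[(\psi_\tau'\xi^N)^2\mid\tau]\le K\Delta_\tau^2/b,$$

with $K$ independent of $F$ and $\lambda$. By (3.5), the complement of $H$ contributes at most $K\epsilon(\lambda)/\lambda$ in the limit.

On $H$, $\xi^N$ is bounded in $L^8$. For fixed $\nu$, it differs by $o(1)$ in $L^4$ from $b^{-1/2}(X_{\tau-\nu}-\theta_\tau)+F_{\tau-\nu}$. Condition on $\tau$ and on the past at time $\tau-\nu$, and use (3.3). Letting $N\to\infty$ and then $\nu\to\infty$, uniform integrability gives

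$$\limsup_NE[(\psi_\tau'\xi^N)^2;H]=\limsup_NE[|\xi^N|^2_{R(\theta_\tau)};H]\le E|U+F|^2_{R(\theta)}.$$

With (4.6) and (4.7), this yields

$$\limsup_N a^{-1}r_N(\hat y,\theta)\le\mathcal E(P)+\alpha+K\epsilon(\lambda).$$

Let $\alpha\to0$ and $\lambda\to\infty$. Q.E.D.

## 5. The Lower Bound for an Individual Path

In this section and the next, $J<\infty$. For $\vartheta\in S$ and a random signal $\zeta$ independent of $W$, consider the channel

$$dZ=\zeta(s)\,ds+(JR(\vartheta))^{-1/2}dW,\qquad0\le s\le T.\tag{5.1}$$

**Lemma 4.** *Assume (A1)–(A3). Let $a\to0$ and $am\to T$, with $m=m_N$ an integer. Take paths which equal $\vartheta$ for $n\ge0$ and whose steps tend uniformly to zero. Let $(\zeta^N,x^N)$ be independent of $\{u_n,\mu_n\}$, where $\zeta^N$ is constant on each $[an,an+a)$ and vanishes for $s\ge am$. Suppose that this pair converges in law in $L^2\times\mathbb R^d$ to $(\zeta,x)$, with $x$ bounded.*

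*Change the parameter to $\vartheta+\sqrt a\,\zeta^N(an)$ for $0\le n<m$, and let $\delta^N$ be any function of $\{u_j,y_{j-1}:j\le m\}$. Then every subsequential limit in law, in $[0,\infty]$, of $(\delta^N-\psi_m'x^N)^2$ has mean at least*

$$E|x-E[x\mid Z]|^2_{R(\vartheta)},$$

*where $Z$ is given by (5.1).*

**Proof.** Write $R=R(\vartheta)$ and $g_*=-\dot f/f$, and work under the unchanged parameter. By (3.2), the ergodic theorem and the martingale invariance principle,

$$B^N(s)=\sqrt a\sum_{0\le n<\min(s/a,\,m)}\psi_ng_*(\mu_n)$$

converges to a Wiener process $B$ with covariance $JR$. Pass to a further subsequence along which $(\delta^N,\psi_m,B^N)$ converges in law to $(\delta,\psi,B)$, with $\delta\in[-\infty,\infty]$. Dropping the last $\nu$ terms of $B^N$ does not affect the limit. Hence (3.3), with $\nu\to\infty$, gives

$$E[\psi\psi'\mid B]=R.\tag{5.2}$$

By Skorokhod's representation, we may suppose that $(\zeta^N,x^N)$ converges almost surely. Fix a realization, and put $t_n=\sqrt a\,\psi_n'\zeta^N(an)$. The absolutely continuous part of the changed law has density

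$$L^N=\prod_{0\le n<m}f(\mu_n-t_n)/f(\mu_n).$$

We use Le Cam's expansion in its martingale form (see [17]). It says that if $J<\infty$, the $t_n$ are predictable, and $\max|t_n|\to0$ and $\sum t_n^2\to v$ in probability, then

$$\log L^N=\sum t_ng_*(\mu_n)-Jv/2+o_P(1).$$

For a fixed step function $\zeta$, the conditions hold with $v=\int|\zeta|_R^2$. They extend to our case by approximation in $L^2$, since $E\sum t_n^2\le K\int|\zeta^N|^2$, and likewise for differences. The same approximation shows that, jointly with the variables above,

$$L^N\to L(\zeta)=\exp\Big(\int\zeta'dB-\frac J2\int|\zeta|_R^2\,ds\Big).$$

This is the likelihood ratio of (5.1), with $Z=(JR)^{-1}B$.

Let $\pi$ be the law of $(\zeta,x)$. Apply Fatou's lemma to the loss truncated at a constant, and then let the constant increase. The mean in question is at least

$$E\int L(\zeta)(\delta-\psi'x)^2\,d\pi\ \ge\ E\,\psi'\Big[\int L(\zeta)(x-\hat x)(x-\hat x)'\,d\pi\Big]\psi,$$

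where $\hat x=\int Lx\,d\pi/\int L\,d\pi$. The matrix in brackets is a function of $B$, so (5.2) completes the proof. Q.E.D.

Let $\mathcal E_M(P)$ be the least mean square error, in the norm $|\cdot|_{R(\theta)}$, for estimating $x$ from $(\theta,Z^x)$ in (2.6), when $x$ is independent and uniform on $[-M,M]^d$. The next argument is the classical one for location problems [18].

**Lemma 5.** $\liminf_{M\to\infty}\mathcal E_M(P)\ge\mathcal E(P)$.

**Proof.** The observation is equivalent to $\mathcal Z$ together with $x+\bar Z$, so estimating $x$ is the same as estimating $\bar Z$. Restrict the expected loss to the event

$$\{|\bar Z|\le t,\ x+\bar Z\in[t-M,M-t]^d\}.$$

Given this event, $x+\bar Z$ is uniform and independent of $(\theta,Z)$. Therefore

$$\mathcal E_M(P)\ge(1-t/M)^d\inf_hE\big[|\bar Z-h|_{R(\theta)}^2;|\bar Z|\le t\big],$$

where $h$ is $\mathcal Z$-measurable. The minimizer is $E[\bar Z1_{|\bar Z|\le t}\mid\mathcal Z]/\Pr(|\bar Z|\le t\mid\mathcal Z)$, which tends almost surely to $E[\bar Z\mid\mathcal Z]$ as $t\to\infty$. Let $M\to\infty$, then $t\to\infty$, and use Fatou's lemma. Q.E.D.

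A *window predictor* has the form

$$\tilde y_n=h_N(\psi_{n-m},y_{n-m},\dots,\psi_{n-1},y_{n-1},\psi_n),\qquad m=\lfloor T/a\rfloor,$$

for some fixed $T$. The measurable functions $h_N$ are arbitrary. They may be chosen with full knowledge of the path and of the laws of the input and noise. Only the translation $v$ in the next theorem is withheld.

**Theorem 2.** *Assume (A1)–(A4) and $J<\infty$, and let the paths have local law $P$. Let $C$ be a closed cube, however small, with $\theta_n+C\subset S$ for all $n$ and $N$. Let $P^v$ be the law of $(\theta+v,\eta)$. Then, for every sequence of window predictors,*

$$\liminf_N\frac1a\int_Cr_N(\tilde y,\theta+v)\,dv\ \ge\ \int_C\mathcal E(P^v)\,dv\ \ge\ \limsup_N\frac1a\int_Cr_N(\hat y,\theta+v)\,dv .$$

**Proof.** The second inequality follows from both assertions of Theorem 1 and Fatou's lemma. We prove the first.

*Part 1.* Let $\varrho(n,\vartheta)$ be the excess error of $\tilde y_n$ when the path is translated so that its value at time $n$ is $\vartheta$. Let $x$ be independent and uniform on $[-M,M]^d$, and obtain $C_N$ by moving each face of $C$ inward by $M\sqrt a$. A change of variables gives

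$$\int_Cr_N(\tilde y,\theta+v)\,dv\ge\int E\big[\varrho(\tau,\vartheta+\sqrt a\,x);\ \theta_\tau\in\vartheta-C_N\big]\,d\vartheta .\tag{5.3}$$

For almost every $\vartheta$, the boundary of $\vartheta-C$ is a null set for the first marginal of $P$. Fix such a $\vartheta$ with $p(\vartheta)=P(\theta\in\vartheta-C)>0$, and condition on the event in (5.3). The probability of this event tends to $p(\vartheta)$. The conditional law of $\eta^N$ tends to the law $Q_\vartheta$ of $\eta$ given $\theta\in\vartheta-C$.

*Part 2.* Since $h_N$ does not depend on $n$ and $\{u_n,\mu_n\}$ is stationary, we may shift time so that $\tau$ becomes $m$. The parameter in the window is then $\vartheta+\sqrt a\,\zeta^N(an)$, where $\zeta^N(s)=x+\eta^N(s-am)$.

Replacing the parameter before time $0$ by $\vartheta$ changes the joint law of $\tau,x,\{u_n\},y_{-k},\dots,y_{m-1}$ by $o(1)$ in total variation. Indeed, given the input and the earlier outputs, $(y_{-k},\dots,y_{-1})$ is an invertible affine image of $(\mu_{-k},\dots,\mu_{-1})$. Its density depends continuously in $L^1$ on $\psi_{-k}$ and on the parameters at these $k$ times. By (2.2) and (3.2), the replacement changes these tight quantities by $o_P(1)$. The later transitions are unchanged.

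Lemma 4 therefore applies, with $\delta^N=(\tilde y_m-\vartheta'\psi_m)/\sqrt a$. Observing the infinite past can only reduce the limiting error. Hence the lower limit of $a^{-1}$ times the integrand in (5.3) is at least $p(\vartheta)\mathcal E_M(P_\vartheta)$, where under $P_\vartheta$ we have $\theta=\vartheta$ and $\eta\sim Q_\vartheta$.

*Part 3.* Let $\bar P=|C|^{-1}\int_CP^v\,dv$. Its first marginal has density $p(\vartheta)/|C|$, and its conditional laws are the $Q_\vartheta$. By Fatou's lemma, the lower limit in the theorem is at least $|C|\mathcal E_M(\bar P)$. By Lemma 5 it is at least $|C|\mathcal E(\bar P)$. Finally, (2.7) is an infimum of functions linear in $P$, so $|C|\mathcal E(\bar P)\ge\int_C\mathcal E(P^v)\,dv$. Q.E.D.

**Remark.** Some restriction on the competitor is necessary in a comparison on one path, since otherwise it could simply store the path. In the next section the competitor is unrestricted.

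## 6. The Minimax Problem

For $0<\beta\le1$ and $L>0$, let $\mathcal H_N(\beta,L)$ be the set of paths with

$$|\theta_n-\theta_m|\le L(|n-m|/N)^\beta\quad\text{for all }n,m.$$

Call a random signal on $[0,T]$ *admissible* if $\zeta(0)=0$ and $|\zeta(s)-\zeta(r)|\le|s-r|^\beta$. Let $\mathcal I_\vartheta(\zeta)$ be the mutual information $\mathcal I(\zeta;Z)$ in (5.1), in nats, and put

$$C_T=\frac1T\sup_{\vartheta\in S}\ \sup_{\zeta\ \rm admissible}\mathcal I_\vartheta(\zeta).$$

Duncan's theorem [19] states that, for a signal of finite mean energy,

$$\mathcal I_\vartheta(\zeta)=\frac J2\int_0^TE\big|\zeta(s)-E[\zeta(s)\mid Z(r),r\le s]\big|^2_{R(\vartheta)}\,ds .\tag{6.1}$$

Reducing the noise increases the information and decreases the filtering error. So (6.1) implies, for $t\ge1$,

$$\mathcal I_\vartheta(\zeta/\sqrt t)\ge\mathcal I_\vartheta(\zeta)/t,\qquad\text{and}\qquad\mathcal I_{\vartheta_1}(\zeta)\le t\,\mathcal I_\vartheta(\zeta)\ \text{ if }R(\vartheta_1)\le tR(\vartheta).\tag{6.2}$$

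Admissible signals cannot in general be joined end to end without raising the Hölder constant. The next lemma removes this obstacle at negligible cost.

**Lemma 6.** *For large $T$, each $\vartheta\in S$ and each admissible $\zeta$, there is an admissible $\tilde\zeta$ with $|\tilde\zeta(s)|\le\frac12\min(s,T-s)^\beta$ and*

$$\mathcal I_\vartheta(\tilde\zeta)\ge(1-o(1))\,\mathcal I_\vartheta(\zeta)-o(T),$$

*uniformly in $\zeta$ and $\vartheta$ as $T\to\infty$.*

**Proof.** Use orthonormal coordinates in which $R(\vartheta)$ is diagonal. Let $M=T^{\beta/4}$. Let $w$ act on each coordinate by $x\mapsto\operatorname{dist}(x,2M\mathbb Z)$, and let $\chi(s)=\min(1,s/\sqrt T,(T-s)/\sqrt T)$. For $v\in[0,M]^d$, put

$$\zeta^\circ(s)=\chi(s)\,w(\zeta(s)+v).$$

The map $w$ is 1-Lipschitz and $|w|\le\sqrt d\,M$. With $\alpha=\sqrt d\,T^{-\beta/4}$, it follows that $\zeta^\circ$ has Hölder constant at most $1+\alpha$, and that $|\zeta^\circ(s)|\le\alpha\min(s,T-s)^\beta$. Take $\tilde\zeta=\zeta^\circ/(1+\alpha)$. By (6.2), it remains to show that $\mathcal I_\vartheta(\zeta)\le\mathcal I_\vartheta(\zeta^\circ)+o(T)$ for some $v$.

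Divide $[0,T]$ at the integers. Call an interval *bad* if $\chi<1$ somewhere on it, or if at its left end some coordinate of $\zeta+v$ is within $1$ of $M\mathbb Z$. Averaging over $v$, we can fix $v$ so that the expected number of bad intervals is at most $K(\sqrt T+T/M)=o(T/\log T)$.

Let $\Sigma$ list the bad intervals. For each of them, let it also give the integer parts of the coordinates of $\zeta$ at the left end, and the cell of the lattice $M\mathbb Z^d$ containing $\zeta+v$ at the right end. Each entry needs $O(\log T)$ bits, so $\Sigma$ has entropy $o(T)$.

Write $Z_g$ and $Z_b$ for the increments of $Z$ on the good and the bad intervals. They are independent given $\zeta$. Hence

$$\mathcal I(\zeta;Z)\le o(T)+\mathcal I(\zeta;Z_g\mid\Sigma)+\mathcal I(\zeta;Z_b\mid\Sigma).$$

On a bad interval, $\zeta$ is within $K$ of a constant determined by $\Sigma$. By (6.1), the last term is $o(T)$.

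The first interval is bad, and $\zeta+v$ does not change cell on a good interval. So $\Sigma$ determines the cell on every good interval. There, $\zeta^\circ$ is obtained from $\zeta$ by a known translation and known changes of sign of coordinates. The noise law is invariant under these sign changes. Thus, if $Z^\circ$ is the output for the signal $\zeta^\circ$,

$$\mathcal I(\zeta;Z_g\mid\Sigma)=\mathcal I(\zeta^\circ;Z_g^\circ\mid\Sigma)\le\mathcal I(\zeta^\circ;Z^\circ\mid\Sigma)\le\mathcal I(\zeta^\circ;Z^\circ).$$

The last step holds because $\Sigma$ and $Z^\circ$ are independent given $\zeta^\circ$. Q.E.D.

**Theorem 3.** *Assume (A1)–(A3) and $J<\infty$, and let $S$ be the closure of its interior. For each $\beta\in(0,1]$, the limit*

$$\Gamma_\beta=\frac2J\lim_{T\to\infty}C_T$$

*exists and lies in $(0,\infty)$. For each $L>0$, as $N\to\infty$,*

$$\sup_{\theta\in\mathcal H_N(\beta,L)}r_N(\hat y,\theta)\ \sim\ \inf_{\tilde y}\sup_{\theta\in\mathcal H_N(\beta,L)}r_N(\tilde y,\theta)\ \sim\ \Gamma_\beta\,L^{2/(2\beta+1)}N^{-2\beta/(2\beta+1)} .$$

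*The infimum is over all predictors, including those which use $\beta$, $L$, $S$ and the laws of the input and noise.*

**Proof.** Put $a=L^{2/(2\beta+1)}N^{-2\beta/(2\beta+1)}$. The Hölder condition becomes

$$|\theta_n-\theta_m|\le\sqrt a\,(a|n-m|)^\beta,$$

so (A4) holds with $\kappa(s)=Ks^{2\beta}$.

*Part 1.* Take any sequence of paths in the class, and a subsequence with local law $P$. The $\eta^N$ are asymptotically equicontinuous, so their convergence in law also holds locally uniformly. The limit $\eta$ has Hölder constant at most $1$, and $\eta(0)=0$. For $t\ge0$, the laws of $\tau$ and $\tau-\lfloor t/a\rfloor$ differ by $o(1)$ in total variation. Therefore

$$(\theta,\ \eta(\cdot-t)-\eta(-t))\ \text{ has law }P.\tag{6.3}$$

Let $\zeta(s)=\eta(s-T)-\eta(-T)$, $0\le s\le T$, which is admissible. Let $x_0$ be independent and uniform on $[-T^2,T^2]^d$. Send $x_0+\zeta$ through (5.1), with $\vartheta=\theta$ known to the receiver. By the chain rule and the independence of $x_0$,

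$$\mathcal I(x_0+\zeta;Z\mid\theta)\le\mathcal I(\zeta;Z\mid x_0,\theta)+\mathcal I(x_0;Z\mid\zeta,\theta)\le TC_T+K\log T.$$

The last term is the usual Gaussian bound for a constant signal of variance $O(T^4)$.

Given $(\theta,\eta)$, the level $x_0+\zeta(s)$ is uniform on a cube containing $[-M,M]^d$, where $M=T^2-T$. By (6.3), the filtering error at each time $s$ is therefore at least $(1-1/T)^d\mathcal E_M(P)$. Now (6.1) and Lemma 5 give $\mathcal E(P)\le(2/J)\liminf_TC_T$. Apply Theorem 1 to nearly worst paths to obtain

$$\limsup_N\ a^{-1}\sup_{\mathcal H_N}r_N(\hat y,\theta)\le\frac2J\liminf_TC_T .\tag{6.4}$$

The left side is finite, by the first assertion of Theorem 1.

*Part 2.* Fix $T$, an interior point $\vartheta$ of $S$, and an admissible $\tilde\zeta$ with $|\tilde\zeta(s)|\le\frac12\min(s,T-s)^\beta$. Divide the positive times into blocks of length $\lceil T/a\rceil$. At position $j=0,1,\dots$ of block $i$, let the parameter be $\vartheta+\sqrt a\,\tilde\zeta_i(aj)$, where the $\tilde\zeta_i$ are independent copies of $\tilde\zeta$. Before time $1$, let it be $\vartheta$. Since $(s^\beta+r^\beta)/2\le(s+r)^\beta$, this random path belongs to $\mathcal H_N$ for large $N$.

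The worst case error of a predictor is at least its average under this prior. Condition on the signals of the earlier blocks, and apply Lemma 4 at position $\lfloor s/a\rfloor$ of the current block. The lower limit of $a^{-1}$ times the error is at least the filtering error of $\tilde\zeta$ at time $s$. This bound is uniform in the block, the earlier signals and the predictor, because Lemma 4 applies to arbitrary sequences of them. The number of blocks tends to infinity. By Fatou's lemma and (6.1),

$$\liminf_N\ a^{-1}\inf_{\tilde y}\sup_{\mathcal H_N}r_N(\tilde y,\theta)\ge\frac{2}{JT}\,\mathcal I_\vartheta(\tilde\zeta).\tag{6.5}$$

A small bump with a random sign shows that the left side is positive.

By (6.2) and the continuity of $R$, $C_T$ is unchanged if $\vartheta$ is restricted to the interior of $S$. Lemma 6 then shows that the left side of (6.5) is at least $(2/J)\limsup_TC_T$. Comparison with (6.4) proves the existence of the limit and both equivalences. Q.E.D.

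## 7. Examples and Remarks

**(i) Random parameters.** Let $\xi$ be a bounded, stationary, ergodic process whose paths are right continuous with left limits. Put $\theta_n=\vartheta+\sqrt a\,\xi(an)$, with $\vartheta$ interior to $S$, $a\to0$ and $aN/\log^5N\to\infty$. Almost every sample function satisfies (A4), by the maximal ergodic theorem applied to the oscillation of $\xi$ on short intervals. By the ergodic theorem, its local law is that of $(\vartheta,\xi(\cdot)-\xi(0))$.

Here $Z^x(s)/s\to x-\xi(0)+E\xi(0)$ as $s\to-\infty$. An equivariant estimator can thus recover the offset $x-\xi(0)$, and then apply the optimal filter for $\xi$. So $\mathcal E(P)$ is at most the steady state error of that nonlinear filter. By Theorem 1, (2.5) performs at least this well without knowing the law of $\xi$.

**(ii) Smooth paths.** Let $\theta_n=\theta(n/N)$, where $\theta(\cdot)$ has a bounded continuous derivative, and take $a=N^{-2/3}$. Then $\eta$ is a random straight line. Fitting a line over a long interval shows that $\mathcal E(P)=0$. Hence the error of (2.5) is $o(N^{-2/3})$. By contrast, the expansion in [6] for a single gain $b$ has leading terms of order $b+(bN)^{-2}$ wherever $\dot\theta\ne0$.

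**(iii) The noise law.** Rescaling time and amplitude in (5.1) shows that, for a fixed function $R(\cdot)$, $\Gamma_\beta$ is proportional to $J^{-2\beta/(2\beta+1)}$. The predictor thus obtains the full benefit of non-Gaussian noise, although its last stage is least squares. If $J=\infty$, as for uniform or discrete noise, the estimators $Z(s)/s$, $s\uparrow0$, show that $\mathcal E(P)=0$. Theorem 1 then gives an error $o(a)$ under (A1)–(A4).

**(iv) Scope.** The results are first order limits, and no rate is obtained for the $o(1)$ terms. The constant $\Gamma_\beta$ is identified as a capacity, but is not evaluated in closed form. Minimax constants for $\beta>1$ are not treated.
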